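# A Sharp Penalty Threshold for Consensus on Subspaces in Federated Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

FAPS is an ADMM-like algorithm of Wang, Liu and Zhang for federated principal component analysis (PCA). Its known guarantee is subsequential convergence to stationary points at rate $O(1/N)$. With $d$ clients, $p$ components and data $A=[A_1\ \cdots\ A_d]$, this guarantee needs a start near consensus and penalties $\beta_i\ge 16d\sqrt p\,\|A\|_{\mathrm F}^2$. We determine the sharp requirement. If the local eigenvalue problems are solved to relative accuracy $\epsilon<1$, with a simple angle safeguard, then $\beta_i>2\|A_i\|_2^2/(1-\epsilon)$ suffices from every start. No smaller factor works, for any $\epsilon$. Above this threshold the subspaces converge linearly, and the worst-case bound decays geometrically, uniformly over all starts. With exact local solves or a fixed number of inner subspace iterations, the limit is globally optimal for almost every start. Finally, when the clients hold similar data, smaller penalties give a local rate that depends on the square root of the eigengap.

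## 1. Introduction

Principal component analysis finds the low-dimensional subspace that retains the most variance of a data set. Given $A\in\mathbb R^{n\times m}$, whose columns are the samples, and $1\le p<n$, the task is

$$\min_{Z\in\mathcal S_{n,p}}\ f(Z):=-\tfrac12\operatorname{tr}(Z^\top AA^\top Z),\qquad \mathcal S_{n,p}:=\{Z\in\mathbb R^{n\times p}: Z^\top Z=I_p\}.\tag{1}$$

### 1.1 Federated Setting

The samples are split among $d$ clients as $A=[A_1\ \cdots\ A_d]$, with $A_i\neq0$. In one round of communication, a center broadcasts an $n\times p$ matrix and each client returns a matrix of the same size. We measure efficiency by the number of rounds.

Simultaneous subspace iteration (SSI) fits this pattern. However, its messages $A_iA_i^\top Z$ let the center recover $A_iA_i^\top$ from a linear system. Wang, Liu and Zhang (2020), cited below as WLZ, designed FAPS to mask these messages. They also observed that it needs far fewer rounds than SSI. This paper concerns the convergence of FAPS.

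### 1.2 Overview of Related Works

The closest result is Theorem 8 of WLZ. Put $\rho=\max_{i,j}\beta_i/\beta_j$. Among its hypotheses are

$$\beta_i\ge16\rho d\sqrt p\,\|A\|_{\mathrm F}^2,\qquad \delta_i^2<\frac{1-1/(2\rho d)}{4\rho d},\tag{2}$$

where $\delta_i$ is the relative residual allowed in a local solve. The initial squared consensus errors must be at most $1/(\rho d)$. The theorem concludes that accumulation points are stationary, and that the best squared residual in $N$ rounds is $O(1/N)$. The later extension to sparse PCA (Wang, Liu and Zhang, 2021) also establishes stationarity. We know of no stronger guarantee for FAPS.

For nonconvex ADMM with linear constraints and an $L$-smooth term, Themelis and Patrinos (2020) found the tight penalty range, which is $\beta>2L$ in the worst case. Our descent argument is modelled on theirs. Their theorem does not apply to FAPS, whose coupling constraints are nonlinear and whose multipliers are not updated by dual ascent. The manifold splitting methods of Li et al. (2022), Deng et al. (2023), Nguyen et al. (2024) and Si et al. (2026) also couple their variables linearly.

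Liu et al. (2019) proved that quadratic problems on the Stiefel manifold have Łojasiewicz exponent $1/2$. We derive an explicit version for (1). Gradient dominance around the optimum is studied by Alimisis and Vandereycken (2022) and, with the tight constant, by Wang, Hu and Wai (2026). The saddle-avoidance theorems of Lee et al. (2017) and Muşat and Boumal (2025) require a smooth iteration map to have a nonsingular Jacobian at least almost everywhere. This can fail for FAPS.

Krylov and momentum methods (Musco and Musco, 2015; Aguié et al., 2026) attain square-root dependence on the eigengap globally. They rely on the unmasked products that FAPS is designed to avoid, and we do not claim to improve on their round counts.

### 1.3 Our Contributions

The table compares our main result, Theorem 5, with the earlier theorem.

| | WLZ, Theorem 8 | Theorem 5 |
|---|---|---|
| Penalty | at least $16\rho d\sqrt p\,\lVert A\rVert_{\mathrm F}^2$ | above $2\lVert A_i\rVert_2^2/(1-\epsilon_i)$ |
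| Local accuracy | $O(1/\sqrt{\rho d})$ | any $\epsilon_i<1$ |
| Start | near consensus | arbitrary |
| Convergence | subsequential | whole sequence of subspaces, linear |
| Worst-case bound | $O(1/N)$ | geometric in $N$, explicit |
| Limit | stationary | optimal for almost every start, for two standard local solvers |

With exact local solves, the required total penalty drops by a factor of at least $8d^2\sqrt p$. Theorem 6 shows that the new threshold is sharp for every $\epsilon_i$. Theorem 7 proves local acceleration under data similarity.

The sharp constant comes from a perturbation inequality for projectors that loses nothing to the curvature of the manifold (Proposition 1). Global optimality uses an avoidance lemma for analytic maps that makes no rank assumption on the Jacobian (Lemma 13).

### 1.4 Notations

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $[M,M']=MM'-M'M$. We put

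$$C_i=A_iA_i^\top,\quad C=\sum_iC_i,\quad L_i=\|A_i\|_2^2,\quad \tau_i=L_i/\beta_i,\quad \beta=\sum_i\beta_i .$$

The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\Delta=\lambda_p-\lambda_{p+1}$.

Let $\mathcal G$ be the connected analytic manifold of rank-$p$ orthogonal projectors on $\mathbb R^n$. For $U\in\mathcal G$, define $U^\perp=I-U$, $R_U=2U-I$, and

$$D_U(M)=UMU+U^\perp MU^\perp=\tfrac12(M+R_UMR_U).$$

We use three standard facts about the principal angles $\theta_1,\dots,\theta_p$ between $U,V\in\mathcal G$.

- Apart from zeros, the singular values of $U-V$ are the $\sin\theta_j$, and those of $[U,V]$ are the $\sin\theta_j\cos\theta_j$. Each is listed twice.
- The largest angle, written $\angle(U,V)$, satisfies the triangle inequality.
- If $U=ZZ^\top$ and $\angle(U,V)<\pi/2$, then $V$ projects onto the range of $Z+K$ for a unique $K$ with $Z^\top K=0$. This *tangent matrix* has singular values $\tan\theta_j$.

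### 1.5 Organization

Section 2 recalls the model. Section 3 describes FAPS and our accuracy conditions. Section 4 states the convergence results, and Section 5 concludes. All proofs are in the appendices.

## 2. Projection Splitting Model

WLZ give each client a variable $X_i\in\mathcal S_{n,p}$ and rewrite (1) as

$$\min_{X_i,Z\in\mathcal S_{n,p}}\ -\tfrac12\sum_i\operatorname{tr}(X_i^\top C_iX_i)\quad\text{s.t.}\quad X_iX_i^\top=ZZ^\top,\quad i=1,\dots,d.$$

We work with the projectors $U_i=X_iX_i^\top$ and $P=ZZ^\top$. The stationary points of (1) correspond to
$$\Omega=\{P\in\mathcal G:[C,P]=0\}.$$

FAPS uses the closed-form multipliers $\Lambda_i=D_{U_i}(C_i)-C_i$, which have rank at most $2p$. After this substitution, twice the augmented Lagrangian of WLZ equals

$$\Phi=F(P)+\sum_i\psi_i(U_i,P),\tag{3}$$

where

$$F(P)=-\langle C,P\rangle,\qquad \psi_i(U,P)=\langle D_U(C_i),P-U\rangle+\tfrac{\beta_i}2\|U-P\|^2 .$$

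## 3. The Algorithm

### 3.1 Subproblems for Local Variables

In round $k$, client $i$ approximates the projector $V_i^{(k)}$ onto the dominant $p$-dimensional eigenspace of

$$H_i^{(k)}=C_i+\Lambda_i^{(k)}+\beta_iP^{(k)}=D_{U_i^{(k)}}(C_i)+\beta_iP^{(k)}.$$

When discussing a single round, we drop $(k)$ and write $+$ for $(k+1)$. The following estimate holds however far apart $U_i$ and $P$ are.

**Proposition 1.** *If $\tau_i<1/2$, then $V_i$ is unique, $\angle(V_i,P)\le\pi/12$, and*

$$\|V_i-P\|\le\tau_i\|V_i-U_i\|.\tag{4}$$

We accept any $U_i^+\in\mathcal G$ such that

$$\|U_i^+-V_i\|\le\epsilon_i\|U_i-V_i\|\qquad\text{and}\qquad\angle(U_i^+,P)\le\pi/6.\tag{5}$$

These conditions can be enforced without knowing $V_i$.

**Proposition 2.** *Let $\tau_i<1/2$. Each of the following updates satisfies (5).*

*(a) The exact solution $U_i^+=V_i$, with $\epsilon_i=0$.*

*(b) The projector onto the range of $H_i^qZ$, that is, $q\ge1$ SSI steps started at $Z$, with $\epsilon_i=1.04\,\tau_i^{q+1}$.*

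*(c) Any update with $\angle(U_i^+,P)\le\pi/6$ that passes the residual test of WLZ,*
$$\|(U_i^+)^\perp H_iX_i^+\|\le\delta_i\|U_i^\perp H_iX_i\|,$$
*with $\epsilon_i=\sqrt2\,\delta_i(1+\tau_i)/(1-\tau_i)$.*

Both propositions are proved in Appendix A.

### 3.2 Subproblem for Global Variable

As in WLZ, the center takes one SSI step. It chooses $Z^+$ as an orthonormal basis for the range of $QZ$, where

$$Q=\sum_iQ_i,\qquad Q_i=\beta_iU_i^++C_i-D_{U_i^+}(C_i).\tag{6}$$

The matrix $Q$ can be indefinite. The angle safeguard in (5) ensures that this step nevertheless decreases $\Phi$.

### 3.3 Algorithm Description

**Algorithm 1 (FAPS).** Choose fixed penalties $\beta_i$ and initial points $X_1^{(0)},\dots,X_d^{(0)},Z^{(0)}\in\mathcal S_{n,p}$. For $k=0,1,\dots$:

1. Each client computes $X_i^{(k+1)}$ satisfying (5).
2. Each client sends $Q_i^{(k)}Z^{(k)}$ to the center.
3. The center orthonormalizes the sum and broadcasts the result $Z^{(k+1)}$.

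By *exact FAPS* we mean this iteration with step 1 replaced by $U_i^{(k+1)}=V_i^{(k)}$.

## 4. Convergence Analysis

### 4.1 Global Convergence

**Assumption 3.** *For every $i$, we have $0\le\epsilon_i<1$ and $\beta_i>2\|A_i\|_2^2/(1-\epsilon_i)$. We write*

$$\gamma:=\min_i\,(1-\epsilon_i-2\tau_i)>0 .$$

**Remark 4.** One inner SSI step with $\beta_i=2.5\|A_i\|_2^2$ satisfies the assumption, by Proposition 2(b).

The runs covered by Theorem 8 of WLZ satisfy it too. Their Appendix B shows that $\|U_i^+-P\|^2\le1/(2\rho^2d^2)$, which implies the angle safeguard. Moreover, (2) gives $\tau_i\le1/16$ and $\delta_i^2\le1/8$. Proposition 2(c) then yields $\epsilon_i\le17/30$ and $\gamma>0.3$.

We measure the violation of stationarity and consensus by

$$E_k=\frac1{\beta^2}\big\|(P^{(k)})^\perp CZ^{(k)}\big\|^2+\sum_i\frac{\beta_i}{\beta}\big\|U_i^{(k)}-P^{(k)}\big\|^2 .$$

The quantity bounded by WLZ is at most $\max\{\beta^2,\rho\}E_k$. Let $h$ be the least distance between two *distinct* eigenvalues of $C/\beta$, and set $h=1/2$ if all eigenvalues coincide. Thus $h>0$ for every data matrix.

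**Theorem 5.** *Under Assumption 3, Algorithm 1 is well defined from every initial point, and the following hold.*

*(i) For every $N\ge1$, with $c=10^{-5}$,*

$$\min_{0\le k<N}E_k\le\min\left\{\frac{32p}{\gamma N},\ \ 4p\exp\Big(-\frac{c\,\gamma^2h^2}{p}\,N\Big)\right\}.$$

*(ii) The sequences $P^{(k)},U_1^{(k)},\dots,U_d^{(k)}$ converge R-linearly to a common limit in $\Omega$.*

*(iii) Suppose each client uses solver (a) of Proposition 2, or solver (b) with a fixed $q$. Then, for almost every initial point in $\mathcal G^{d+1}$, the limit is a global minimizer of (1). If also $\Delta>0$, then for these initial points*

$$\limsup_{k\to\infty}E_k^{1/k}\le1-\frac{\gamma\Delta}{16\beta}.$$

The proof is in Appendix B. We have not optimized the constants in the rates.

### 4.2 Sharpness of the Threshold

**Theorem 6.** *Let $n=2$, $p=1$, $d=2$ and $\beta_i=t\|A_i\|_2^2$.*

*(i) For every $t\in(1,2)$, there are data and a nonempty open set of initial points from which exact FAPS converges to a cycle of period two. No accumulation point of $Z^{(k)}$ is stationary. The open set contains points with $U_1^{(0)}=U_2^{(0)}=P^{(0)}$.*

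*(ii) For every $\epsilon\in(0,1)$ and $2\le t<2/(1-\epsilon)$, there are data and a run satisfying (5) with $\epsilon_i=\epsilon$ along which $E_k$ is a positive constant. The run can start arbitrarily close to consensus.*

Hence the factor $2/(1-\epsilon_i)$ in Assumption 3 cannot be lowered. This remains true if one assumes the initial condition of WLZ and asks only for their conclusion. The proof is in Appendix C.

### 4.3 Local Acceleration

The clients in our example for Theorem 6(i) hold orthogonal data. Similar data allow smaller penalties near the solution. Put $w_i=\beta_i/\beta$ and
$$\sigma=\max_i\|C_i/w_i-C\|_2 .$$

**Theorem 7.** *Let $\Delta>0$, let $P_*$ be the optimal projector, and suppose $\beta\ge\max\{\sqrt{\lambda_1\Delta},\,6\sigma\}$. Then $(P_*,\dots,P_*)$ is a fixed point of exact FAPS, and the Jacobian there has spectral radius at most $(1+\Delta/(2\beta))^{-1}$. Consequently, from all sufficiently close initial points,*

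$$\limsup_{k\to\infty}\|P^{(k)}-P_*\|^{1/k}\le\Big(1+\frac{\Delta}{2\beta}\Big)^{-1}.$$

*If $\sigma=0$, the spectral radius is at least $(1+\Delta/\beta)^{-1}$.*

The proof is in Appendix D. With the least allowed $\beta$, each digit of accuracy asymptotically costs $O(\sqrt{\lambda_1/\Delta}+\sigma/\Delta)$ rounds. For small gaps, SSI needs order $\lambda_p/\Delta$. The lower bound shows that an unnecessarily large penalty slows the local convergence in proportion.

The choice $\beta=\sqrt{\lambda_1\Delta}$ is the analogue of the optimal penalty for strongly convex ADMM (Giselsson and Boyd, 2017). Here the local Hessians may be indefinite.

## 5. Conclusions

FAPS converges linearly from every start once each penalty exceeds $2\|A_i\|_2^2/(1-\epsilon_i)$. Each client can compute this threshold alone, and it cannot be lowered.

Three questions remain open. First, we do not treat equality in Assumption 3. Second, Theorem 5(iii) gives no bound on the time spent near saddle points. It covers arbitrarily small random perturbations of the initialization $X_i^{(0)}=Z^{(0)}$, but for that exact initialization we prove only (i) and (ii). Third, Theorem 7 is local, so the global behavior of the small adaptive penalties in the experiments of WLZ is not settled.

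## Appendix A. Proof of the Estimates for Local Subproblems

**Lemma 8.** *Let $U,V\in\mathcal G$.*

*(a) Let $M$ be symmetric and commute with $U$. Suppose its spectrum lies in $[a_1,a_2]$ on the range of $U$ and in $[b_1,b_2]$ on the kernel. Then*
$$\tfrac{a_1-b_2}2\|U-V\|^2\le\langle M,U-V\rangle\le\tfrac{a_2-b_1}2\|U-V\|^2 .$$

*(b) We have $0\preceq D_U(C_i)\preceq L_iI$, and*
$$\|C_i-D_U(C_i)\|_2\le L_i/2,\qquad\|D_U(C_i)-D_V(C_i)\|\le L_i\|U-V\|.$$

**Proof.** For (a), write
$$\langle M,U-V\rangle=\langle M,UV^\perp U\rangle-\langle M,U^\perp VU^\perp\rangle .$$
Both $UV^\perp U$ and $U^\perp VU^\perp$ are positive semidefinite with trace $\frac12\|U-V\|^2$, which gives the bounds.

The first claim in (b) follows from $0\preceq C_i\preceq L_iI$. Write $C_i=\frac{L_i}2(I+S)$ with $\|S\|_2\le1$. The other claims follow from

$$C_i-D_U(C_i)=\tfrac{L_i}4(S-R_USR_U),\qquad \|R_USR_U-R_VSR_V\|\le2\|R_U-R_V\|=4\|U-V\|.\qquad\blacksquare$$

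**Proof of Proposition 1.** We omit the index $i$ from $H,U,V,\tau$. Weyl's inequalities give

$$H\succeq0,\qquad\lambda_p(H)\ge\beta_i>L_i\ge\lambda_{p+1}(H),\tag{7}$$

so $V$ is unique. A unit vector $y$ in the range of $V$ satisfies $\beta_i\le y^\top Hy\le L_i+\beta_i\|Py\|^2$. Thus $\|Py\|^2>1/2$, and $\angle(V,P)<\pi/4$.

Write $D_U(C_i)=\frac{L_i}2(I+S)$. Then $S$ is symmetric, commutes with $U$, and has $\|S\|_2\le1$. The relation $[H,V]=0$ becomes

$$2[P,V]=-\tau[S,V].\tag{8}$$

We have $\|[S,V]\|_2=\frac12\|[S,R_V]\|_2\le1$. So the principal angles $\theta_j$ between $P$ and $V$ satisfy $\sin2\theta_j\le\tau<1/2$. Since $\theta_j<\pi/4$, it follows that $\theta_j\le\pi/12$.

To prove (4), let $\varphi(x)=1-\sqrt{1-x^2}$. For a real skew-symmetric $K$ with $\|K\|_2\le1$ and singular values $\sigma_j(K)$, put

$$\Psi(K)=\sum_{j=1}^n\varphi(\sigma_j(K))=\operatorname{tr}\varphi(\mathrm iK).$$

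The trace of a convex function of a Hermitian matrix is convex, so $\Psi$ is convex. We claim that

$$\Psi([S,V])\le2\|U-V\|^2.\tag{9}$$

In a common eigenbasis of $S$ and $U$, the matrix $S$ is a convex combination of diagonal sign matrices. It therefore suffices to prove (9) when $S^2=I$.

In that case let $M_\pm=\frac12(R_V\pm SR_VS)$. These symmetric matrices satisfy $M_+^2+M_-^2=I$ and $SM_-=[S,V]$. Since $R_U$ is orthogonal and commutes with $S$,

$$\Psi([S,V])=n-\operatorname{tr}|M_+|\le n-\operatorname{tr}(R_UM_+)=n-\operatorname{tr}(R_UR_V)=2\|U-V\|^2 .$$

This proves (9).

Because $\theta_j<\pi/4$, we also have
$$\Psi(2[P,V])=2\sum_j(1-\cos2\theta_j)=2\|P-V\|^2 .$$
Finally, $\varphi(x)/x^2=1/(1+\sqrt{1-x^2})$ is increasing on $(0,1]$, so $\Psi(\tau K)\le\tau^2\Psi(K)$. Now (8) and (9) give $2\|P-V\|^2\le2\tau^2\|U-V\|^2$. $\blacksquare$

**Proof of Proposition 2.** Part (a) follows from Proposition 1.

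For (b), use an eigenbasis in which $H=\operatorname{diag}(H_1,H_2)$ and $V=\operatorname{diag}(I_p,0)$. The range of $Z$ is the graph of a matrix $K$ with
$$\sqrt2\,\|K\|\le\|P-V\|/\cos(\pi/12)\le1.04\|P-V\|.$$
The range of $H^qZ$ is the graph of $H_2^qKH_1^{-q}$. By (7), the Frobenius and spectral norms of this matrix are at most $\tau^q$ times those of $K$. Hence $\angle(U^+,V)\le\pi/12$ and $\|U^+-V\|\le1.04\,\tau^q\|P-V\|$. Proposition 1 now gives (5).

For (c), note that $\angle(U^+,V)\le\pi/6+\pi/12=\pi/4$. We compare entries in the same eigenbasis, as in the $\sin2\theta$ theorem of Davis and Kahan (1970), and obtain

$$\|[H,U^+]\|\ge(\beta_i-L_i)\|[V,U^+]\|\ge\beta_i(1-\tau)\|U^+-V\|/\sqrt2 .$$

The residual test states that $\|[H,U^+]\|\le\delta_i\|[H,U]\|$. By (4),
$$\|[H,U]\|=\beta_i\|[P,U]\|\le\beta_i\|P-U\|\le\beta_i(1+\tau)\|U-V\|.$$
These three estimates prove (c). $\blacksquare$

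## Appendix B. Proof of the Global Convergence

Assumption 3 holds throughout this appendix. Scaling all $C_i$ and $\beta_i$ by a common factor leaves the iterates and $E_k$ unchanged, so we take $\beta=1$. Then $\|C\|_2<1/2$ and $h\le1/2$.

Put $r(P)=\|P^\perp CP\|$ and $F_*=\min F$. Let $\Phi_k$ be the value of (3) at iterate $k$, and let $s_k=\|P^{(k+1)}-P^{(k)}\|$. Lemma 8 and the bound $\|U-P\|^2\le2p$ give

$$0\le\psi_i(U,P)\le\tfrac34\beta_i\|U-P\|^2,\qquad F_*\le\Phi\le F_*+2p,\qquad E_k\le3p.\tag{10}$$

**Lemma 9.** *With $a_i=\|U_i-V_i\|$, we have $\psi_i(U_i,P)-\psi_i(U_i^+,P)\ge\frac\gamma2\beta_ia_i^2$.*

**Proof.** Omit $i$ where possible, and write $\psi(\cdot)=\psi_i(\cdot,P)$ and $D_U=D_U(C_i)$. Put
$$b=\|V-P\|\le\tau a,\qquad e=\|U^+-V\|\le\epsilon a .$$

Since $\frac12\|U-P\|^2=\langle P,P-U\rangle$, we have $\psi(U)=\langle D_U+\beta_iP,P-U\rangle$, and likewise for $V$. Lemma 8 and (7) give

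$$\psi(U)-\psi(V)=\langle H,V-U\rangle+\langle D_U-D_V,P-V\rangle\ge\tfrac{\beta_i-L_i}2a^2-L_iab\ge\tfrac{\beta_i}2(1+\tau)(1-2\tau)a^2 .$$

Again by Lemma 8,

$$\begin{aligned}\psi(U^+)-\psi(V)&=\langle D_{U^+}-D_V,P-V\rangle+\langle D_{U^+},V-U^+\rangle+\tfrac{\beta_i}2\big(\|U^+-P\|^2-b^2\big)\\&\le L_ieb+\tfrac{L_i}2e^2+\tfrac{\beta_i}2(2be+e^2)\\&\le\tfrac{\beta_i}2(1+\tau)(2\tau\epsilon+\epsilon^2)a^2 .\end{aligned}$$

Subtracting the two estimates gives
$$\psi(U)-\psi(U^+)\ge\tfrac{\beta_i}2(1+\tau)(1+\epsilon)(1-\epsilon-2\tau)a^2\ge\tfrac\gamma2\beta_ia^2.\qquad\blacksquare$$

**Lemma 10.** *The matrix $QZ$ has rank $p$. With $s=\|P^+-P\|$,*

$$\langle Q,P^+-P\rangle\ge s^2/8\qquad\text{and}\qquad\|P^\perp QZ\|\le s .$$

**Proof.** Lemma 8(b) gives $\|Q-\sum_i\beta_iU_i^+\|_2\le1/4$. The angle safeguard gives $Z^\top U_i^+Z\succeq\frac34I$. Hence

$$-\tfrac14I\preceq Q\preceq\tfrac54I,\qquad B:=Z^\top QZ\succeq\tfrac12I .$$

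In particular, $QZ=(Z+K)B$ with $Z^\top K=0$, and this matrix has rank $p$. Put $\Gamma=K^\top K$. Then

$$P^+=(Z+K)(I+\Gamma)^{-1}(Z+K)^\top,\qquad \operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)=s^2/2,$$

and $(Z+K)^\top Q(Z+K)=(I+\Gamma)B+B\Gamma+K^\top QK$. Therefore

$$\langle Q,P^+-P\rangle=\operatorname{tr}\big(B\,\Gamma(I+\Gamma)^{-1}\big)+\operatorname{tr}\big(Q\,K(I+\Gamma)^{-1}K^\top\big)\ge\big(\tfrac12-\tfrac14\big)\tfrac{s^2}2 .$$

Lastly, $\|P^\perp QZ\|=\|P^\perp P^+QZ\|\le\frac54\|P^\perp P^+\|=\frac{5s}{4\sqrt2}\le s$. $\blacksquare$

**Corollary 11.** *For every $k$,*

$$\Phi_k-\Phi_{k+1}\ge\max\{\gamma E_k/16,\ s_k^2/8\}.\tag{11}$$

**Proof.** With the $U_i^+$ fixed, $\Phi$ equals $-\langle Q,P\rangle$ plus a constant. Lemmas 9 and 10 thus give

$$\Phi_k-\Phi_{k+1}\ge\tfrac\gamma2\sum_i\beta_ia_i^2+\tfrac18s_k^2 .$$

Since $P^\perp P=0$ and $P^\perp D_P(C_i)Z=0$, (6) implies

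$$P^\perp(Q-C)Z=P^\perp\sum_i\Big(\beta_i(U_i^+-P)-D_{U_i^+}(C_i)+D_P(C_i)\Big)Z .$$

Here $\|U_i^+-P\|\le(\epsilon_i+\tau_i)a_i\le(1-\tau_i)a_i$. By Lemma 8(b), the right side has norm at most $\sum_i\beta_i(1-\tau_i^2)a_i$. Hence $r(P)\le s_k+\sum_i\beta_ia_i$.

Also $\|U_i-P\|\le\frac32a_i$ by (4). As $\sum_i\beta_i=1$, we obtain $E_k\le2s_k^2+5\sum_i\beta_ia_i^2$, and (11) follows. $\blacksquare$

**Lemma 12.** *Let $P\in\mathcal G$.*

*(a) $\min\{\operatorname{dist}(P,\Omega),1\}\le2r(P)/h$.*

*(b) If $\bar P\in\Omega$ and $\theta=\angle(P,\bar P)<\pi/2$, then $|F(P)-F(\bar P)|\le r(P)\|P-\bar P\|/(\sqrt2\cos\theta)$.*

*(c) Two points of $\Omega$ with different values of $F$ are at distance at least $\sqrt2$.*

**Proof.** We use the fact that the squared distance between two orthogonal projectors is at least the difference of their ranks.

(a) Let $P_0$ be the block-diagonal part of $P$ with respect to the eigenspaces of $C$. Its eigenvalues $\alpha_j$ lie in $[0,1]$, and

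$$2r(P)^2=\|[C,P]\|^2\ge h^2\|P-P_0\|^2=h^2\sum_j\alpha_j(1-\alpha_j).$$

Let $\bar P$ be the spectral projector of $P_0$ for the eigenvalues above $1/2$. It commutes with $C$, and $\langle P,\bar P\rangle=\langle P_0,\bar P\rangle$. Hence
$$\|P-\bar P\|^2=\sum_j\min\{\alpha_j,1-\alpha_j\}\le4r(P)^2/h^2 .$$
If the right side is below $1$, then $\bar P$ has rank $p$ and lies in $\Omega$. Otherwise there is nothing to prove.

(b) Let $P=ZZ^\top$, and let $K$ be the tangent matrix of $\bar P$. By invariance, $C(Z+K)=(Z+K)B$ for some $B$ with $\operatorname{tr}B=-F(\bar P)$. Multiplying by $Z^\top$ gives $B=Z^\top CZ+Z^\top CK$. Thus $|F(P)-F(\bar P)|\le r(P)\|K\|$, and $\|K\|\le\|P-\bar P\|/(\sqrt2\cos\theta)$.

(c) Both projectors are block diagonal with respect to the eigenspaces of $C$. Their ranks differ in some block, and hence in at least two blocks. $\blacksquare$

Call a state $(U_1,\dots,U_d,P)$ *near* if $\operatorname{dist}(P,\Omega)\le1/4$, and *far* otherwise. The *label* of a near state is the value $v$ of $F$ at a closest point of $\Omega$. It is well defined by Lemma 12(c). Parts (a) and (b) give $|F(P)-v|\le2r(P)^2/h$ for near states. Together with (10) and part (a), this yields

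$$E\ge\tfrac h2|\Phi-v|\ \text{ at near states},\qquad E\ge h^2/64\ \text{ at far states}.\tag{12}$$

**Proof of Theorem 5(i).** The algorithm is well defined by Proposition 2 and Lemma 10. By (10) and (11), $\sum_kE_k\le32p/\gamma$, which is the first bound.

For the second bound, we may assume that $\underline E=\min_{k<N}E_k>0$. We count the indices $k<N$ in three steps.

*Far indices.* By (12) and the bound on $\sum_kE_k$, there are at most $2048p/(\gamma h^2)$ of them. At a far index, the geometric mean of the two bounds in (11) gives
$$\Phi_k-\Phi_{k+1}\ge\gamma hs_k/91 .$$

*Number of labels.* Let $k<l$ be successive near indices with different labels. By Lemma 12(c),
$$s_k+\dots+s_{l-1}\ge\sqrt2-\tfrac12>0.9 .$$
If $s_k\ge0.4$, then $\Phi_k-\Phi_{k+1}\ge0.02$. Otherwise the steps at the intervening far indices have total length at least $1/2$. In both cases $\Phi_k-\Phi_l\ge\gamma h/182$. By (10), the number of labels that occur is at most $1+364p/(\gamma h)\le365p/(\gamma h)$.

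*Indices with a given label $v$.* Put $\omega(x)=\underline E+\frac h2|x-v|$. At such an index $k<N$, (11) and (12) give $\Phi_k-\Phi_{k+1}\ge\frac\gamma{32}\omega(\Phi_k)$. On the interval of length $\frac\gamma{32}\omega(\Phi_k)$ just below $\Phi_k$, we have $\omega\le\frac{33}{32}\omega(\Phi_k)$. Hence

$$\int_{\Phi_{k+1}}^{\Phi_k}\frac{dx}{\omega(x)}\ge\frac\gamma{33},\qquad\text{whereas}\qquad\int_{F_*}^{F_*+2p}\frac{dx}{\omega(x)}\le\frac4h\log\Big(1+\frac p{\underline E}\Big).$$

The intervals $(\Phi_{k+1},\Phi_k)$ are disjoint. So at most $\frac{132}{\gamma h}\log(1+p/\underline E)$ indices $k<N$ have label $v$.

Since $\underline E\le3p$, both $\log(1+p/\underline E)$ and $1/4$ are at most $\log(4p/\underline E)$. Adding the counts gives

$$N\le(8192+365\cdot132)\frac{p}{\gamma^2h^2}\log\frac{4p}{\underline E}\le\frac{10^5p}{\gamma^2h^2}\log\frac{4p}{\underline E}.$$

This is the second bound. $\blacksquare$

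**Proof of Theorem 5(ii).** By (10) and (11), $E_k\to0$ and $s_k\to0$. So all large indices are near, and by Lemma 12(c) they share one label $v$. By (12), $\Phi_k$ decreases to $v$. For large $k$, (11) and (12) give

$$0\le\Phi_{k+1}-v\le(1-\gamma h/32)(\Phi_k-v).$$

By (11), $E_k$ and $s_k^2$ are $O(\Phi_k-v)$, so they decay geometrically. Hence $P^{(k)}$ converges R-linearly to a point where $r=0$, and each $U_i^{(k)}$ converges R-linearly to the same point. $\blacksquare$

For part (iii) we must allow singular Jacobians. For example, if $d=1$, the range of $P^+$ lies in that of $[X_1^+\ \ CX_1^+]$. For $n>2p$, the image of the FAPS map then has measure zero. The first step of the next proof is the usual cone argument of stable manifold theory. The second step removes the need for invertibility.

**Lemma 13.** *Let $\mathcal T$ be a real-analytic self-map of a connected, second-countable analytic manifold. Call a fixed point unstable if the Jacobian there has spectral radius above $1$. Then the points whose orbits converge to unstable fixed points form a null set.*

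**Proof.** *Step 1.* Take a chart centered at an unstable fixed point, and let $J$ be the Jacobian. Split the space as $\mathcal E_1\oplus\mathcal E_2$, according to eigenvalues of modulus above $1$ and at most $1$. There are norms on these spaces and $\kappa>0$ such that

$$|J\xi_1|\ge(1+4\kappa)|\xi_1|\ \text{ on }\mathcal E_1,\qquad|J\xi_2|\le(1+\kappa)|\xi_2|\ \text{ on }\mathcal E_2 .$$

Use the maximum of the two norms. Let $\mathcal B$ be a small open ball on which $\mathcal T-J$ is $\kappa$-Lipschitz.

Suppose two orbits stay in $\mathcal B$ and their difference satisfies $|\xi_1|\ge|\xi_2|$. This inequality persists, and $|\xi_1|$ is multiplied by at least $1+3\kappa$ at each step. Hence $\xi=0$. So the Borel set

$$W=\{x:\mathcal T^j(x)\in\mathcal B\text{ for all }j\ge0\}$$

meets each translate of $\mathcal E_1$ at most once. By Fubini's theorem it is null.

Countably many such balls cover the unstable fixed points. It therefore suffices to show that $\mathcal T^{-k}(W)$ is null for every $k$.

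*Step 2.* The maximal rank of the Jacobian of $\mathcal T^j$ is nonincreasing in $j$. So it equals some $\ell$ for all $j\ge j_0$. By analyticity and connectedness, $\mathcal T^{k+j_0}$ has rank $\ell$ outside a null set.

Let $x\in\mathcal T^{-k}(W)$ lie outside this null set, and put $y=\mathcal T^k(x)$. By the chain rule, $\mathcal T^{j_0}$ has its maximal rank $\ell$ at $y$, and hence near $y$. The constant rank theorem gives a coordinate neighborhood $O=O_1\times O_2$ of $y$, with $O_1\subset\mathbb R^\ell$, on which $\mathcal T^{j_0}$ depends only on the first coordinate.

Since $y\in W$, we can shrink $O$ so that $\mathcal T^j(O)\subset\mathcal B$ for $0\le j\le j_0$. A point of $O$ then lies in $W$ exactly when its image under $\mathcal T^{j_0}$ does. Hence $W\cap O=W_1\times O_2$, and $W_1$ is null in $\mathbb R^\ell$ by Step 1.

The first coordinate of $\mathcal T^k$ is a submersion at $x$, because $\mathcal T^{k+j_0}$ has rank $\ell$ there. Thus $\mathcal T^{-k}(W)$ is null in a neighborhood of $x$. A countable cover by such neighborhoods finishes the proof. $\blacksquare$

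**Proof of Theorem 5(iii).** By (7) and Lemma 10, one round defines an analytic map $\mathcal T:\mathcal G^{d+1}\to\mathcal G^{d+1}$. By (ii), every orbit converges to a fixed point $(\bar P,\dots,\bar P)$ with $\bar P\in\Omega$. In view of Lemma 13, we must show that this point is unstable when $v=F(\bar P)>F_*$.

By (10), the point is critical for $\Phi$. In a chart centered there,
$$\Phi(\xi)=v-g(\xi)+O(|\xi|^3)$$
for a quadratic form $g$. Since $\bar P$ is not optimal, some eigenvector of $C$ in its range has a smaller eigenvalue than some eigenvector in its kernel. Rotating the first toward the second, in all $d+1$ components at once, gives a direction $\xi_0$ with $g(\xi_0)>0$.

Near the origin, (11) and (12) imply
$$v-\Phi(\mathcal T(\xi))\ge(1+\gamma h/32)\big(v-\Phi(\xi)\big).$$
Comparing second-order terms shows that the Jacobian $J$ satisfies $g(J\xi)\ge(1+\gamma h/32)g(\xi)$ for all $\xi$. Thus $g(J^k\xi_0)$ grows geometrically, and $J$ has spectral radius above $1$.

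Now let $\Delta>0$, and suppose the limit is the optimal projector $P_*$. Lemma 8(a) gives $F(P)-F_*\ge\frac\Delta2\|P-P_*\|^2$. With Lemma 12(b), this yields
$$r(P)^2\ge\Delta\cos^2\!\angle(P,P_*)\,\big(F(P)-F_*\big),$$
which is the inequality of Wang, Hu and Wai (2026). By (10), $E_k\ge(1-o(1))\Delta(\Phi_k-F_*)$. The stated rate follows from (11). $\blacksquare$

## Appendix C. Proof of the Sharpness

Represent the line through $(\cos\frac\phi2,\sin\frac\phi2)^\top$ by $\phi$, taken modulo $2\pi$. Its projector $U$ satisfies

$$R_U=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad D_U(e_1e_1^\top)=\tfrac12(I+\cos\phi\,R_U),\qquad D_U(e_2e_2^\top)=\tfrac12(I-\cos\phi\,R_U).$$

Let $(\phi_1,\phi_2,\zeta)$ represent $(U_1,U_2,P)$.

**Proof of Theorem 6(i).** Take $A_1=e_1$ and $A_2=\sqrt\eta\,e_2$ with small $\eta>0$. The stationary lines are $\zeta=0$ and $\zeta=\pi$. The exact local updates are

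$$\phi_1^+=\arg\big(te^{\mathrm i\zeta}+\cos\phi_1\,e^{\mathrm i\phi_1}\big),\qquad\phi_2^+=\arg\big(te^{\mathrm i\zeta}-\cos\phi_2\,e^{\mathrm i\phi_2}\big).\tag{13}$$

The off-diagonal entry of $Q$ is

$$Q_{21}=\tfrac12(t-\cos\phi_1^+)\sin\phi_1^++\tfrac\eta2(t+\cos\phi_2^+)\sin\phi_2^+ .\tag{14}$$

For small $\phi_1,\zeta$ and arbitrary $\phi_2$, the iteration map $\mathcal T_\eta$ extends smoothly to $\eta=0$. It is odd, because the reflection $\operatorname{diag}(1,-1)$ commutes with $C_1$ and $C_2$.

*A cycle for $\eta=0$.* The pair $(\phi_1,\zeta)$ evolves independently of $\phi_2$. The Jacobian $J$ at the origin is given by

$$\phi_1^+=\frac{t\zeta+\phi_1}{t+1},\qquad\phi_2^+=\frac{t\zeta-\phi_2}{t-1},\qquad\zeta^+=\frac{t-1}t\,\phi_1^+ .$$

The $(\phi_1,\zeta)$ block has eigenvalues $0$ and $t/(t+1)$. The remaining eigenvalue is $-1/(t-1)<-1$.

On the invariant segment $\phi_1=\zeta=0$, $|\phi_2|<\pi/2$, the variable $x=\tan\phi_2$ obeys

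$$x^+=-G(x),\qquad G(x)=\frac{x}{t-1+tx^2}.$$

The map $G$ fixes $x_*=\sqrt{2/t-1}$, and $G'(x_*)=2t-3\in(-1,1)$. In the coordinate $\log x$, its derivative is $(t-1-tx^2)/(t-1+tx^2)$, which lies in $(-1,1)$ for all $x>0$. Hence $x_*$ attracts every $x>0$ under $G$. So $\pm x_*$ form an attracting cycle of $\mathcal T_0$, whose open basin contains the segment minus the origin.

*A consensus start in the basin.* The vector $(1,1,1)$ is not in the stable subspace of $J$. If it were, $J(1,1,1)=(1,1,1-1/t)$ would be an eigenvector for $t/(t+1)$. But the second coordinate of $J^2(1,1,1)$ is $(t-2)/(t-1)<0$.

It follows that some iterate of $(1,1,1)$ under $J$ lies strictly inside the cone from Step 1 of Lemma 13. For small $\alpha\neq0$, the orbit of $(\alpha,\alpha,\alpha)$ therefore leaves a fixed small ball around the origin. Meanwhile $(\phi_1,\zeta)$ stays $O(\alpha)$. At its first exit, the orbit is within $O(\alpha)$ of a fixed compact subset of the punctured segment. Hence it lies in the basin when $\alpha$ is small. Fix such an $\alpha$.

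*Perturbation.* The cycle points are fixed points of $-\mathcal T_0$ with spectral radius below $1$. Near each of them, $-\mathcal T_\eta$ remains a contraction of a small ball into itself, in a suitable norm, for small $\eta$. By continuity, finitely many steps carry a neighborhood of $(\alpha,\alpha,\alpha)$ into one of these balls.

So for small $\eta>0$, this neighborhood is attracted to a cycle $\pm(\phi_1,\phi_2,\zeta)$ of $\mathcal T_\eta$. Here $\phi_1$ and $\zeta$ are small, and $\sin\phi_2\neq0$.

Suppose that $\zeta=0$ on this cycle. By (13), $\phi_1^+=-\phi_1$ has the sign of $\phi_1$, so $\phi_1=0$. Then (14) gives $Q_{21}\neq0$, which contradicts $\zeta^+=0$. Thus neither $\zeta$ nor $-\zeta$ is stationary. $\blacksquare$

By (13), these runs satisfy $\angle(U_i^+,P)\le\frac12\arcsin(1/t)$. They therefore also obey the angle safeguard when $t\ge2/\sqrt3$.

**Proof of Theorem 6(ii).** Take $A_1=A_2=e_2$ and start at $(\alpha,-\alpha,0)$. By the second formula in (13), the exact update of the first client is $-\alpha/(t-1)+O(\alpha^3)$.

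Let the two clients instead exchange their positions. As $\alpha\to0$,

$$\frac{\|U_i^+-V_i\|}{\|U_i-V_i\|}\longrightarrow\frac{1-1/(t-1)}{1+1/(t-1)}=1-\frac2t<\epsilon .$$

So (5) holds for small $\alpha\neq0$. By symmetry $Q$ is diagonal, and $Q_{11}>0$, so $\zeta^+=0$. The exchange can be repeated forever, and $E_k$ is a positive constant. $\blacksquare$

## Appendix D. Proof of the Local Acceleration

**Proof of Theorem 7.** *Linearization.* At $(P_*,\dots,P_*)$ we have
$$H_i/w_i=C+D_{P_*}(C_i/w_i-C)+\beta P_* .$$
Its dominant projector is $P_*$, with gap at least $\beta+\Delta-2\sigma>0$. Also $Q=\beta P_*$. So the point is fixed, and the iteration map is analytic nearby.

Use a basis in which $P_*=\operatorname{diag}(I_p,0)$. Let $x_i,y_i,z\in\mathbb R^{(n-p)\times p}$ be the lower-left blocks of the variations of $U_i,U_i^+,P$. Let $C_i^{11}$ and $C_i^{22}$ be the diagonal blocks of $C_i$, and define the self-adjoint operators

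$$T_ix=(xC_i^{11}-C_i^{22}x)/\beta_i .$$

Differentiating $[D_{U_i}(C_i),U_i]=0$ shows that the variation of $D_{U_i}(C_i)$ has lower-left block $\beta_iT_ix_i$. Differentiating $[H_i,U_i^+]=0$ and the center's step then gives

$$(I+T_i)y_i=T_ix_i+z,\qquad z^+=\sum_iw_i(I-T_i)y_i.\tag{15}$$

Put $\mu=\Delta/\beta\le1$. The spectrum of $\bar T=\sum_iw_iT_i$ lies in $[\mu,\lambda_1/\beta]\subset[\mu,1/\mu]$. Moreover, $\|T_i-\bar T\|_2\le2\sigma/\beta\le1/3$.

Give the complex tuples $x=(x_i)$ the inner product $\sum_iw_i\langle x_i,x_i'\rangle$. Let $T=\operatorname{diag}(T_i)$, whose spectrum lies in $[-1/3,2/\mu]$. Let $\Pi$ be the orthogonal projector onto constant tuples. The componentwise action of $\bar T$ commutes with $\Pi$, so $\|\Pi T\Pi^\perp\|_2\le1/3$.

*Eigenvalues.* Write a nonzero eigenvalue of (15) as $1/(1+\nu)$, with eigenvector $(x,z)$. Then $z=\Pi(I-T)x$, so $x\ne0$. With $u=\Pi x$ and $v=\Pi^\perp x$, the eigenvalue equation becomes

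$$\Pi Tx=\nu u,\qquad \nu\,\Pi^\perp Tx=v.\tag{16}$$

We show that either $\operatorname{Re}\nu\ge\mu/2$, or $\nu$ is real and $\nu\le-8/3$. In both cases $|1+\nu|\ge1+\mu/2$, as required.

If $v=0$, then $\nu$ is an eigenvalue of $\bar T$, so $\nu\ge\mu$. If $u=0$, then $1/\nu\in[-1/3,2/\mu]$, and the claim holds.

Otherwise $\nu\ne0$. Let $t_u\ge\mu$ and $t_v\in[-1/3,2/\mu]$ be the Rayleigh quotients of $T$ at $u$ and $v$. Put $\chi=\langle u,Tv\rangle$, with the inner product linear in its second argument. By (16),

$$(\nu-t_u)\|u\|^2=\chi,\qquad(\nu^{-1}-t_v)\|v\|^2=\bar\chi,\qquad|\chi|\le\tfrac13\|u\|\|v\|.$$

In particular, $0\le(\nu-t_u)(\nu^{-1}-t_v)\le1/9$. There are three cases.

- If $\nu$ is not real, comparing imaginary parts gives $\|v\|=|\nu|\|u\|$. Then $|\nu-t_u|\le|\nu|/3$. Hence $|\nu|\le\frac32t_u$ and $\operatorname{Re}\nu\ge t_u/2\ge\mu/2$.
- If $\nu>0$, then either $\nu\ge t_u\ge\mu$ or $\nu^{-1}\le t_v\le2/\mu$.
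- If $-8/3<\nu<0$, the product equals $(|\nu|+t_u)(|\nu|^{-1}+t_v)\ge1-|\nu|/3>1/9$. This is impossible.

This proves the upper bound on the spectral radius. The local rate follows by choosing a norm in which the Jacobian has operator norm arbitrarily close to its spectral radius.

If $\sigma=0$, all $T_i$ equal $\bar T$. A constant tuple formed from an eigenvector of $\bar T$ for the eigenvalue $\mu$ solves (16) with $\nu=\mu$. This gives the lower bound. $\blacksquare$

## References

P. Aguié, M. Even and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

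K. Deng, J. Hu and H. Wang. Decentralized Douglas–Rachford splitting methods for smooth optimization over compact submanifolds. arXiv:2311.16399, 2023.

P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62:532–544, 2017.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

J. Li, S. Ma and T. Srivastava. A Riemannian ADMM. arXiv:2211.02163, 2022.

H. Liu, A. M.-C. So and W. Wu. Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. *Mathematical Programming*, 178:215–262, 2019.

A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

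C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *Advances in Neural Information Processing Systems*, 28, 2015.

T.-A. Nguyen et al. Federated PCA on Grassmann manifold for IoT anomaly detection. arXiv:2407.07421, 2024.

W. Si, Z. Deng and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM Journal on Optimization*, 30:149–181, 2020.

L. Wang, X. Liu and Y. Zhang. Seeking consensus on subspaces in federated principal component analysis. arXiv:2012.03461, 2020.

L. Wang, X. Liu and Y. Zhang. A communication-efficient and privacy-aware distributed algorithm for sparse PCA. arXiv:2106.03320, 2021.

X. Wang, J. Hu and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.
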